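# Nearly minimax estimation of the path law of periodic scalar diffusions with rough coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-dimensional diffusion is observed at $n+1$ times with step $\Delta\in[1/n,1]$. Its drift $b$ and diffusion coefficient $\sigma$ are unknown, periodic, bounded and measurable, $\sigma$ is bounded away from zero, and the process is stationary modulo one. We estimate the law of the whole path on a unit time interval in a transport distance. The cost is $\sup_t\mathbb E|X_t-Y_t|$ in general, and $\mathbb E\sup_t|X_t-Y_t|$ when $\sigma$ is Hölder continuous of some positive order. Up to logarithmic factors, the minimax risk is $(n\Delta)^{-1/2}+(\Delta/n)^{2/5}$. In the model without drift it is $n^{-1/2}$, provided $n\Delta\ge\ln^8n$. The main tool is a coupling theorem of Komlós–Major–Tusnády type, which needs no periodicity: up to logarithms, the path law is a Lipschitz function of the scale function and of the distribution function of the speed measure.

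## 1. Introduction

Let $(X_t)$ be a real-valued solution of

$$\mathrm dX_t=b(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t,\tag{1}$$

where $W$ is a Brownian motion and $\theta=(b,\sigma)$ is unknown. From the sample $X_0,X_\Delta,\dots,X_{n\Delta}$ we want to estimate the law $\mathbf P^x_\theta$ of the path $(X_t)_{0\le t\le1}$ started at $x$. We write $T=n\Delta$.

A fitted diffusion is commonly used to simulate paths and to compute expectations of path functionals. We ask how accurately this can be done, and whether it requires accurate estimates of $b$ and $\sigma$.

Estimation of the coefficients is well studied. For coefficients of smoothness $\alpha$ and high-frequency data, Hoffmann [12] found the rates $T^{-\alpha/(2\alpha+1)}$ for $b$ and $n^{-\alpha/(2\alpha+1)}$ for $\sigma^2$. Comte, Genon-Catalot and Rozenholc [6] attained them adaptively by penalized least squares when $n\Delta^2\to0$. Gobet, Hoffmann and Reiß [9] obtained slower optimal rates for fixed $\Delta$, and Chorowski [5] gave a volatility estimator for both regimes. All these rates depend on smoothness. In transport distance, Divol *et al.* [7] estimate the invariant law from a continuous record. On path space, the empirical measure of independent paths converges only logarithmically; see He and Yuan [10].

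An error on the coefficients is usually turned into an error on the law by driving two equations with the same noise. The estimates of Galeati and Ling [8] allow a negative Sobolev norm for the drift error, but use a Lebesgue norm for the error on $\sigma$. For scalar equations, this coupling is optimal among non-anticipating ones under mild conditions (Backhoff-Veraguas *et al.* [4]). Stone [19] proved by time change that the law depends continuously on the speed measure. Quantitative time-change arguments lose a square root, as in the approximation results of Ankirchner *et al.* [2].

We prove a bound that is linear, up to logarithms, in the uniform distance between scale and speed functions (Theorem 1). The coupling uses the conditional quantile construction of Komlós, Major and Tusnády [17]. The closest work for diffusions is that of Alfonsi, Jourdain and Kohatsu-Higa [1], who use quantiles and bridges to compare a smooth diffusion with its Euler scheme. To treat rough coefficients, we derive relative bounds on transition densities from total positivity.

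We then estimate scale and speed from identities that are exact for every $\Delta$, and prove lower bounds that match up to logarithms (Theorems 2 and 3). The rates do not involve any smoothness index. In particular, the law can be estimated at nearly the parametric rate $T^{-1/2}$ as long as $n\Delta^9$ is bounded.

Section 2 gives the assumptions and distances, and Section 3 the coupling theorem. Sections 4 and 5 treat estimation with and without drift. The proofs are in Section 6, except that of a lemma on transition densities, which is in Section 7.

## 2. Framework and assumptions

### 2.1. Model assumptions

Fix $\Lambda\ge2$ and $\beta\in(0,1]$.

**Assumption 1.** The functions $b$ and $\sigma>0$ are Borel, with $|b|\le\Lambda$ and $\Lambda^{-1}\le\sigma^2\le\Lambda$.

**Assumption 2.** Both functions have period one.

**Assumption 3.** For all $x,y$, $|\sigma(x)-\sigma(y)|\le\Lambda|x-y|^\beta$.

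Under Assumption 1, equation (1) has a unique weak solution, with generator $\mathcal L$ and semigroup $P_t$. Let $\Theta$ be the set of pairs satisfying Assumptions 1 and 2, and $\Theta_\beta$ the subset satisfying Assumption 3. Thus $\Theta_1\subset\Theta_\beta\subset\Theta$. A superscript $0$ adds the restriction $b=0$. Constants $c,C>0$ may change from line to line. They depend only on $\Lambda$, and on $\beta$ when Assumption 3 is used.

Put $V(x)=\int_0^x2b/\sigma^2$. For $\theta\in\Theta$, define two periodic functions, each of integral one over a period, by

$$\pi(x)\propto\frac{e^{V(x)}}{\sigma^2(x)}\int_x^{x+1}e^{-V},\qquad H'(x)\propto e^{-V(x)}\int_{x-1}^x\frac{e^V}{\sigma^2}.$$

Let $\Pi$ and $H$ be their primitives vanishing at $0$, and set

$$v=\int_0^1b\pi,\qquad D=\int_0^1\sigma^2H'^2\pi,\qquad a=\sigma^2\pi/2.$$

These formulas give

$$c\le\pi,H'\le C,\qquad|H''|\le C,\qquad a'=b\pi-v,\qquad\mathcal LH=v.\tag{2}$$

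In particular, $\pi$ is the invariant density of $X$ modulo one. In the statistical model, $X_0$ has density $\pi$ on $[0,1)$. We assume $n\ge3$ and $1/n\le\Delta\le1$, and write $L=\ln n$.

### 2.2. Distances between laws

For probability measures $P,Q$ on $C[0,1]$, let

$$\mathcal W_\circ(P,Q)=\inf\,\sup_{t\le1}\mathbb E|X_t-Y_t|,\qquad\mathcal W(P,Q)=\inf\,\mathbb E\sup_{t\le1}|X_t-Y_t|.$$

Both infima are over couplings of the entire paths $X\sim P$ and $Y\sim Q$. Both distances satisfy the triangle inequality, by gluing, and $\mathcal W_\circ\le\mathcal W$.

The Wasserstein distance $\mathcal W$ bounds $|\int F\,\mathrm dP-\int F\,\mathrm dQ|$ for every $F$ that is 1-Lipschitz in the uniform norm. The distance $\mathcal W_\circ$ does so for every $F$ that is 1-Lipschitz in $\mathbb L^1(\mu)$, where $\mu$ is any probability measure on $[0,1]$.

### 2.3. Scale and speed

For $x\in\mathbb R$, define the scale function $S_x$ and the speed function $M_x$ by

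$$S_x'\propto e^{-V},\qquad M_x'=\frac1{\sigma^2S_x'},\qquad S_x(x)=M_x(x)=0,\qquad M_x(x+1)=1.$$

A tilde marks objects attached to a second pair $\tilde\theta$. We set

$$\delta(\theta,\tilde\theta)=\sup_{x,y:\,|y-x|\le1}\big(|S_x(y)-\tilde S_x(y)|+|M_x(y)-\tilde M_x(y)|\big).$$

## 3. Comparison of two diffusions

**Theorem 1.** *Let $\theta$ and $\tilde\theta$ satisfy Assumption 1, and suppose that $\delta(\theta,\tilde\theta)\le\eta$ with $0<\eta\le1/e$. Then*

$$\sup_x\mathcal W_\circ(\mathbf P^x_\theta,\mathbf P^x_{\tilde\theta})\le C\eta\ln^C(1/\eta).$$

*If $\theta$ also satisfies Assumption 3, the same bound holds for $\mathcal W$.*

Neither periodicity nor ergodicity is assumed. In the second assertion only one of the two models has to be Hölder continuous, so our estimators need not know $\beta$. Constant coefficients show that the power of $\eta$ cannot be improved.

As an example, compare Brownian motion with the model $b=0$, $\sigma^{-2}(x)=1+c\varepsilon^\beta\sin(2\pi x/\varepsilon)$, where $1/\varepsilon$ is an integer. Theorem 1 gives the order $\varepsilon^{1+\beta}$, up to logarithms. If instead the two processes are martingales in a common filtration, the Kunita–Watanabe inequality gives

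$$\mathbb E(X_1-W_1)^2\ge\mathbb E\int_0^1(\sigma(X_t)-1)^2\,\mathrm dt\ge c\varepsilon^{2\beta}.$$

Such couplings have root mean square error at least $c\varepsilon^\beta$.

## 4. Estimation with unknown drift and diffusion coefficient

### 4.1. The estimator

For a candidate $\vartheta\in\Theta$, set

$$Z_k(\vartheta)=H_\vartheta(X_{(k+1)\Delta})-H_\vartheta(X_{k\Delta})-v_\vartheta\Delta,\qquad0\le k<n.$$

By (2), at the true parameter these are martingale differences with variance $\Delta D$, whatever the value of $\Delta$. We use them as exact estimating functions, in the spirit of Kessler and Sørensen [16].

Let $\mathcal I$ be the family of intervals $[i/n,j/n)$, $0\le i<j\le n$, whose indicators are extended periodically. Put $\hat\pi(I)=n^{-1}\sum_k\mathbf 1_I(X_{k\Delta})$ and

$$\gamma_n(\vartheta)=\sqrt T\max_{I\in\mathcal I}\Big|\hat\pi(I)-\int_I\pi_\vartheta\Big|+\max_{I\in\mathcal I}\frac{|\sum_k\mathbf 1_I(X_{k\Delta})Z_k(\vartheta)|}{\sqrt{T|I|}}+\sqrt T\,\Big|\frac1T\sum_kZ_k(\vartheta)^2-D_\vartheta\Big|.$$

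Choose $\hat\theta\in\Theta$ with $\gamma_n(\hat\theta)\le\inf_\Theta\gamma_n+1$. The contrast is continuous in $(\Pi,H,v,D)$ for the uniform norm, so a measurable choice can be made from a countable subset. The estimator uses only $\Lambda$ and has no bandwidth or dimension to select.

### 4.2. Risk of the estimator

**Theorem 2.** (i) *For every $\theta\in\Theta$,*

$$\mathbb E_\theta\sup_x\mathcal W_\circ(\mathbf P^x_{\hat\theta},\mathbf P^x_\theta)\le CL^C\Big\{\frac1{\sqrt{n\Delta}}+\Big(\frac\Delta n\Big)^{2/5}\Big\}.$$

*For $\theta\in\Theta_\beta$, the same bound holds for $\mathcal W$.*

(ii) *For $n\ge C$, every $x$, and every estimator $\hat P$ whose values are probability measures on $C[0,1]$,*

$$\sup_{\theta\in\Theta_1}\mathbb E_\theta\mathcal W_\circ(\hat P,\mathbf P^x_\theta)\ge c\Big\{\frac1{\sqrt{n\Delta}}+\frac1L\Big(\frac\Delta n\Big)^{2/5}\Big\}.$$

This determines, up to logarithms, the minimax risk over $\Theta$ for $\mathcal W_\circ$ and over each $\Theta_\beta$ for $\mathcal W$. The term $(n\Delta)^{-1/2}$ is the larger one exactly when $n\Delta^9\le1$. In that range, estimating the path law with two unknown rough coefficients costs no more, up to logarithms, than estimating a constant drift. For fixed $\Delta$ the rate is $n^{-2/5}$.

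## 5. Estimation in the model without drift

When $b=0$, the effective sample size is $n$ rather than $T$. Define

$$\lambda_z(x,y)=2\sum_{j\in\mathbb Z}|y-z-j|\,\mathbf 1\{z+j\text{ lies between }x\text{ and }y\},\qquad\hat\ell(z)=\frac1T\sum_k\lambda_z(X_{k\Delta},X_{(k+1)\Delta}).$$

This is a local time statistic of the kind studied by Jacod [13]. The occupation formula suggests the contrast

$$\breve\gamma_n(\vartheta)=\max_{I\in\mathcal I}\sqrt{\frac n{|I|}}\;\Big|\hat\pi(I)-\int_I\frac{\hat\ell(z)}{\sigma_\vartheta^2(z)}\,\mathrm dz\Big|,$$

which is convex in $\sigma_\vartheta^{-2}$. Choose measurably $\breve\theta\in\Theta^0$ with $\breve\gamma_n(\breve\theta)\le\inf_{\Theta^0}\breve\gamma_n+1$.

**Theorem 3.** *Suppose that $n\Delta\ge L^8$. For every $\theta\in\Theta^0$,*

$$\mathbb E_\theta\sup_x\mathcal W_\circ(\mathbf P^x_{\breve\theta},\mathbf P^x_\theta)\le CL^Cn^{-1/2}.$$

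*For $\theta\in\Theta^0_\beta$, the same bound holds for $\mathcal W$. Conversely, for every $x$ and every estimator $\hat P$, $\sup_{\theta\in\Theta_1^0}\mathbb E_\theta\mathcal W_\circ(\hat P,\mathbf P^x_\theta)\ge cn^{-1/2}$.*

In this model, with $\sigma$ Hölder continuous of any order, the expectations of all 1-Lipschitz path functionals are therefore estimated simultaneously at nearly the rate $n^{-1/2}$.

We have not optimized the powers of the logarithms. We do not know whether the bounds for $\mathcal W$ hold for all measurable $\sigma$.

## 6. Proofs

### 6.1. Transition densities and quantiles

Put $g_t(x)=t^{-1/2}e^{-x^2/t}$. Let $k_t$ be the transition density on $\mathbb R$ of $\partial(\alpha\partial)+v\partial$, where $\alpha$ is Borel, $c\le\alpha\le C$, and $v$ is a constant with $|v|\le C$. We use the classical Gaussian bounds (Aronson [3]; for time derivatives, Ouhabaz [18], Chapter 6). For $t\le1$, and for all $t>0$ if $v=0$,

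$$k_t(x,y)\ge cg_{ct}(x-y),\qquad|\partial_t^jk_t(x,y)|\le Ct^{-j}g_{Ct}(x-y),\quad j=0,1,2.\tag{3}$$

Since $\partial_x(\alpha\partial_xk+vk)=\partial_tk$, interpolation on intervals of length $\sqrt t$ gives

$$|\partial_t^j\partial_xk_t(x,y)|\le Ct^{-j-1/2}g_{Ct}(x-y),\quad j=0,1.\tag{4}$$

The adjoint operator has the same form, so (4) also holds for $\partial_y$.

For $\theta\in\Theta$, we have $\mathcal Lf=\pi^{-1}\{(af')'+vf'\}$, which takes the above form in the coordinate $\Pi$. Hence, for periodic $f$ with $\int_0^1f\pi=0$,

$$\begin{gathered}\|(P_tf)'\|_\infty\le Ct^{-1}e^{-ct}\|f\|_1,\qquad\|\partial_tP_tf\|_\infty\le Ct^{-1}e^{-ct}\|f\|_\infty,\\ \|P_tf\|_\infty\le Ct^{-1/2}e^{-ct}\sup_x\Big|\int_0^xf\pi\Big|.\end{gathered}\tag{5}$$

Here $\|f\|_1=\int_0^1|f|$. For $t\le1$ these follow from (3), (4) and an integration by parts. For $t>1$, use also Doeblin's condition on the circle, which (3) provides.

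Now let $\mathcal R$ be the set of Borel functions $\rho:\mathbb R\to[\Lambda^{-1},\Lambda]$. To $\rho\in\mathcal R$ we attach the diffusion with generator $(2\rho)^{-1}\partial^2$. From here on, $k_t$ is its symmetric transition density with respect to $\rho(y)\,\mathrm dy$. In the coordinate $\int_0^x\rho$ the generator has divergence form, so (3) and (4) hold for all $t$.

This kernel is totally positive (Karlin and McGregor [15]). We use two consequences (Karlin [14], Chapter 5):

- The ratio $k_t(x',z)/k_t(x,z)$ is nondecreasing in $z$ when $x'>x$.
- If a bounded $f$ has signs $(+,-,+)$ on three consecutive intervals covering $\mathbb R$, then $P_tf$ cannot have strict signs $(-,+,-)$ at three increasing points.

The upper and lower exponents in (3) differ, so these bounds alone give poor control of relative errors in the tails. The next lemma, proved in Section 7, supplies that control.

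**Lemma 1.** *Let $\rho,\tilde\rho\in\mathcal R$ and $r=1+|x-y|/\sqrt t$.*

(i) *The function $k_t(x,\cdot)$ is unimodal, and $|\partial_x\ln k_t(x,y)|\le Cr/\sqrt t$.*

(ii) *Suppose that a primitive $A$ of $\tilde\rho-\rho$ satisfies $|A(z)|\le\eta(1+|z-x|/\sqrt t)$ for all $z$. Let $k^u$ be the kernel of $\rho_u=\rho+u(\tilde\rho-\rho)$. Then $u\mapsto\ln k_t^u(x,y)$ is Lipschitz on $[0,1]$ with constant $Cr^4\eta/\sqrt t$.*

Given $0<s<t$, let $Q(x,y,\cdot)$ be the quantile function of $X_s$ given $X_0=x$ and $X_t=y$. By the first consequence of total positivity, $Q$ is nondecreasing in $x$ and in $y$. We shall take $s$ much smaller than $t$, which makes the conditional density comparable to a unimodal function.

**Lemma 2.** *There is $K=K(\Lambda)$ with the following property. Let $r\ge2$, $t=r^4s$ and $r^K\eta\le\sqrt s$. Suppose that a primitive $A$ of $\tilde\rho-\rho$ satisfies $|A(z)|\le\eta(1+|z-x|/\sqrt s)$ for all $z$. If $|x-y|\le r\sqrt t$ and $|\tilde Q(x,y,p)-x|\le r\sqrt s$, then*

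$$|Q(x,y,p)-\tilde Q(x,y,p)|\le r^K\eta.$$

*The same holds for the quantiles of $X_s$ given only $X_0=x$.*

**Proof.** By scaling, take $s=1$. Set

$$h(z)=k^u_1(x,z)k^u_{t-1}(z,y),\qquad J_-(z)=\int_{-\infty}^zh\rho_u,\qquad J_+(z)=\int_z^\infty h\rho_u.$$

Let $|z-x|\le2r$. By (3), $h(w)/h(z)\le\exp(Cr^2-c(w-x)^2)$. Hence, for any fixed $m$ and a large enough $C_1$,

$$\int_{|w-x|>C_1r}(r+|w-x|)^mh(w)\,\mathrm dw\le h(z).\tag{6}$$

On $|w-x|\le C_1r$, Lemma 1(i) bounds the logarithmic derivative of $k^u_{t-1}(\cdot,y)$ by $C/r$. This factor therefore varies by a bounded ratio there. By unimodality, $k_1^u(x,\cdot)\le k^u_1(x,z)$ on one side of $z$. Together with (6), this gives

$$\min(J_-(z),J_+(z))\le Crh(z).\tag{7}$$

Integration by parts yields

$$\partial_uJ_-(z)=A(z)h(z)+\int_{-\infty}^z(\rho_u\partial_uh-Ah'),$$

and there is a similar formula for $J_+$. By Lemma 1, the integrand is at most $C\eta(r+|w-x|)^Ch(w)$ in absolute value. Thus (6) gives $|\partial_uJ_\pm|\le Cr^C\eta(J_\pm+h)$ at $z$. Using (7), we get, for $K$ large enough,

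$$\Big|\partial_u\ln\frac{J_-}{J_+}\Big|\le Cr^C\eta\Big(1+\frac h{J_-}+\frac h{J_+}\Big)\le r^K\eta\;\partial_z\ln\frac{J_-}{J_+}.$$

A quantile is a level curve of $J_-/J_+$. It therefore moves with $u$ at speed at most $r^K\eta\le1$ while $|z-x|\le2r$. At $u=1$ it lies within $r$ of $x$, so it never leaves this window. For the last assertion, omit the second factor of $h$. $\square$

### 6.2. Proof of Theorem 1

Both distances are bounded by a constant, so we may assume that $\eta$ is small. Put $r=\ln(1/\eta)$. We first treat diffusions in natural scale over a short time.

**Proposition 1.** *Let $\rho,\tilde\rho\in\mathcal R$, and suppose that a primitive $A$ of $\tilde\rho-\rho$ satisfies $|A|\le\eta$. Let $\tau=1/\lceil r^{K_1}\rceil$, where $K_1\ge2$ is a large enough constant. For small $\eta$, the two diffusions started at $0$ can be coupled so that*

$$\sup_{t\le\tau}\mathbb E|X_t-\tilde X_t|\le r^C\eta.$$

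*If $\rho$ is $\beta$-Hölder with constant $\Lambda$, the coupling also satisfies $\mathbb E\sup_{t\le\tau}|X_t-\tilde X_t|\le r^C\eta$.*

**Proof.** *Construction.* Starting from $[0,\tau]$, cut each interval of length $t>\eta^2r^{4K+20}$ at distance $s=t/r^4$ from its left end, and repeat with the two pieces. Each branch of the resulting tree has at most $3r^5$ cuts, and every cut has $\sqrt s\ge\eta r^{2K+8}$.

Generate $X_\tau$ and $\tilde X_\tau$ from one uniform variable through their quantile functions. At each cut, generate the two new values from one fresh uniform variable through $Q$ and $\tilde Q$, each process using its own endpoints. Fill the uncut intervals with bridges. By the Markov property, both processes have the right law.

Let $E$ be the event that

$$|\tilde X_t-\tilde X_{t'}|\le r\,(|t-t'|\vee\eta^2)^{1/2}\quad\text{for all }t,t'\le\tau,\tag{8}$$

and that the same holds for $X$. The exponential martingale inequality and a union bound give $\mathbb P(E^c)\le\eta^4$. By the Cauchy–Schwarz inequality, $E^c$ contributes $O(\eta^2)$. On $E$, oscillations over uncut intervals are at most $r^C\eta$. It remains to bound the errors at the nodes.

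*The Hölder case.* We work on $E$. By Lemma 2, the error at time $\tau$ is at most $r^K\eta$.

Consider a cut at whose endpoints $\tilde X$ takes the values $x,y$, and suppose that both endpoint errors are at most $\kappa\le r^{K+6}\eta$. By monotonicity, the new value of $X$ lies between the two numbers

$$Q(x\pm\kappa,y\pm\kappa,p)=\pm\kappa+Q^{\pm}(x,y,p),$$

where $Q^\pm$ is the quantile function for the shifted density $\rho(\cdot\pm\kappa)$. A primitive of $\tilde\rho-\rho(\cdot\pm\kappa)$ is

$$A(z)-\int_z^{z\pm\kappa}(\rho(w)-\rho(x))\,\mathrm dw.$$

Since $\kappa\le\sqrt s$, its absolute value is at most $(\eta+C\kappa s^{\beta/2})(1+|z-x|/\sqrt s)$. The lower bound on $s$ allows us to apply Lemma 2. The new error is therefore at most

$$\kappa\,(1+Cr^Ks^{\beta/2})+r^K\eta.$$

Along a branch, each cut multiplies the length by at most $1-r^{-4}$. Hence $\sum Cr^Ks^{\beta/2}\le Cr^{K+4}\tau^{\beta/2}\le1$ if $K_1$ is large enough. By induction, all errors are at most $e(3r^5+1)r^K\eta\le r^{K+6}\eta$.

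*The measurable case.* Let $Y$ be the $\rho$-bridge from $x$ to $y$ in time $\ell$, and put $\bar r=1+|x-y|/\sqrt\ell$. We claim that

$$\mathbb E(Y_t-x)^2\le C\bar r^2t,\qquad|\partial_x\mathbb EY_t|+|\partial_y\mathbb EY_t|\le C\bar r^2.\tag{9}$$

For $t\le\ell/2$, the density of $Y_t$ with respect to the unconditioned law is at most $e^{C\bar r^2}$, by (3). Gaussian tails then give the first bound. For $t>\ell/2$, reverse time. Next,

$$\partial_x\mathbb EY_t=\operatorname{Cov}\big(Y_t-x,\ \partial_x\ln k_t(x,Y_t)\big).$$

Lemma 1(i), the first bound and symmetry give the second.

Fix a node $t$. Its value is produced by at most $3r^5+1$ successive quantile maps, those of its branch. Let $\xi_j$ be the value obtained by using $\tilde\rho$ in the first $j$ maps and $\rho$ in the others, with the same uniform variables. The first of these variables is $X_t$ and the last is $\tilde X_t$.

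The constructions of $\xi_{j-1}$ and $\xi_j$ first differ at the $j$th map, where they produce values $z$ and $\tilde z$. Condition on the first $j$ uniform variables, and suppose that the values of $\tilde X$ generated so far satisfy (8). Then $|z-\tilde z|\le r^K\eta$, by Lemma 2.

The remaining maps are the same in both constructions and are monotone in the endpoints. So $\xi_j-\xi_{j-1}$ has a fixed sign, and its conditional mean absolute value is the absolute difference of two bridge means. By (9), this is at most $Cr^2|z-\tilde z|$.

The excluded event has probability at most $\eta^4$, and $\mathbb E\xi_j^2\le C$ by (9). Thus $\mathbb E|\xi_j-\xi_{j-1}|\le Cr^{K+2}\eta$. Summing over $j$ completes the proof. $\square$

We now return to $\theta$ and $\tilde\theta$, with a common starting point $x$.

*Localization.* The process $S_x(X)$ is in natural scale, with speed density $\rho=(M_x\circ S_x^{-1})'$, and similarly for $\tilde\theta$. On a fixed interval $[-c,c]$, the two densities are bounded above and below and their primitives differ by at most $C\eta$. On the same interval, $S_x^{-1}$ and $\tilde S_x^{-1}$ are Lipschitz and differ by at most $C\eta$. Under Assumption 3, $\rho$ is $\beta$-Hölder there, because $S_x'$ is locally Lipschitz.

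Extend $\rho$ by its boundary values, and set $\tilde\rho=\rho$ outside $[-c,c]$. The probability of leaving this interval before time $\tau$ is at most $Ce^{-c/\tau}\le\eta^4$. Proposition 1, with $\Lambda$ and $\eta$ multiplied by constants, therefore couples the original diffusions on $[0,\tau]$ with error at most $\eta_1=r^C\eta$, in the sense appropriate to each case.

*Dependence on the starting point.* We use Zvonkin's transformation [21]. For $\lambda\ge1$, the function $\psi=\int_0^\infty e^{-\lambda t}P_tb\,\mathrm dt$ satisfies $\mathcal L\psi=\lambda\psi-b$ and $|\psi|\le\Lambda/\lambda$. The mean value theorem and Gronwall's lemma, on intervals of length $\lambda^{-1/2}$, give $|\psi'|\le C\lambda^{-1/2}$. Fix $\lambda$ so that $|\psi'|\le1/2$. Then $\Psi(x)=x+\psi(x)$ is bi-Lipschitz, and $\mathcal L\Psi=\lambda\psi$ is Lipschitz.

Run two $\theta$-diffusions $Y,Y'$ independently until they meet, and together afterwards. Then $e^{-Ct}|\Psi(Y_t)-\Psi(Y'_t)|$ is a supermartingale, so that

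$$\sup_{t\le1}\mathbb E|Y_t-Y_t'|\le C\,\mathbb E|Y_0-Y'_0|,\qquad\mathbb P\Big(\sup_{t\le1}|Y_t-Y'_t|>z\Big)\le\frac Cz\,\mathbb E|Y_0-Y_0'|.\tag{10}$$

*Concatenation.* For $0\le i\le1/\tau$, let $\mathbf R_i$ be the law of the process that follows $\tilde\theta$ until time $i\tau$ and $\theta$ afterwards. Couple $\mathbf R_i$ and $\mathbf R_{i+1}$ identically until $i\tau$, by the local coupling on the next block, and as in (10) from then on.

This gives $\mathcal W_\circ(\mathbf R_i,\mathbf R_{i+1})\le C\eta_1$. Under Assumption 3, the uniform distance between the two paths exceeds $z$ with probability at most $\min(1,C\eta_1/z,Ce^{-cz^2})$. Hence $\mathcal W(\mathbf R_i,\mathbf R_{i+1})\le Cr\eta_1$. Summing over the $\lceil r^{K_1}\rceil$ blocks proves the theorem. $\square$

### 6.3. Proof of Theorem 2(i)

We may assume that $n$ is large and $T\ge L^4$, since otherwise the bound is trivial. Theorem 1 with $\eta=\delta+1/n$ bounds the loss by $CL^C(\delta(\theta,\hat\theta)+1/n)$. It therefore suffices to bound $\mathbb E\delta(\theta,\hat\theta)$.

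For $\varphi$ with $\varphi(x+1,y+1)=\varphi(x,y)$, put

$$\nu_n(\varphi)=\frac1n\sum_k\varphi(X_{k\Delta},X_{(k+1)\Delta})-\mathbb E\varphi(X_0,X_\Delta),\qquad\bar\varphi(x)=\mathbb E_x\varphi(x,X_\Delta).$$

For a random variable, $[\,\cdot\,]_q$ denotes its $\mathbb L^q$ norm, and $[\varphi]_q=[\varphi(X_0,X_\Delta)]_q$.

**Lemma 3.** *If $T\ge L^4$ and $L\ge2$, then*

$$[\nu_n(\varphi)]_L\le CL^2\Big(\frac{[\varphi]_2}{\sqrt n}+\frac{[\varphi]_L}n+\frac{\|\bar\varphi\|_1}{\sqrt T}\Big).$$

**Proof.** Let $f$ be periodic, write $\pi(f)=\int_0^1f\pi$, and set $\chi=\sum_{j\ge1}P_{j\Delta}(f-\pi(f))$. By (5), $\chi$ is Lipschitz with constant $CL\|f\|_1/\Delta$.

Since $P_\Delta f-\pi(f)=\chi-P_\Delta\chi$, sums of this function along the sample equal a martingale plus a boundary term. The increments of $X$ are conditionally sub-Gaussian at scale $\sqrt\Delta$. Hence, for $n'\le n$,

$$\Big[\sum_{k<n'}\big(P_\Delta f(X_{k\Delta})-\pi(f)\big)\Big]_L\le CL^{3/2}\,n\|f\|_1/\sqrt T.\tag{11}$$

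For $k\ge1$, let $\xi_k=\varphi(X_{k\Delta},X_{(k+1)\Delta})-P_\Delta\bar\varphi(X_{(k-1)\Delta})$. The even terms and the odd terms each form a martingale difference sequence. For such a sequence, with sum of conditional variances $\Sigma$, Rosenthal's inequality (Hitczenko [11]) states that

$$\Big[\sum\xi_k\Big]_q\le Cq\big([\Sigma]_{q/2}^{1/2}+[\max|\xi_k|]_q\big),\qquad q\ge2.$$

Applying (11) to $f=\overline{\varphi^2}$ gives $[\Sigma]_L\le Cn[\varphi]_2^2$. Also $[\max|\xi_k|]_L\le2n^{1/L}[\varphi]_L=2e[\varphi]_L$. Adding (11) for $f=\bar\varphi$ and the term $k=0$ gives the result. $\square$

*Step 1: fluctuations of the contrast.* Let $\gamma$ be obtained from $\gamma_n$ by replacing each sum by its expectation. Then $\gamma(\theta)=0$. We show that

$$\mathbb E\sup_\Theta|\gamma_n-\gamma|\le CL^3.\tag{12}$$

Let $G$ be the periodic function equal to $x(1-x)/2$ on $[0,1]$, and put $G_z(x,y)=G(y-z)-G(x-z)$. Since $G''=\sum_{j\in\mathbb Z}\delta_j-1$,

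$$H_\vartheta(y)-H_\vartheta(x)=y-x+\int_0^1G_z(x,y)H_\vartheta''(z)\,\mathrm dz,\tag{13}$$

and, for $x-z\notin\mathbb Z$,

$$\lambda_z(x,y)=2G_z(x,y)-2G'(x-z)(y-x)+(y-x)^2.\tag{14}$$

We have $\lambda_z\ge0$ and $\int_0^1\lambda_z\,\mathrm dz=(y-x)^2$. So (14) implies $\int_0^1|\overline{G_z}(x)|\,\mathrm dz\le C\Delta$ for every $x$.

By (2) and (13), the centred average in the second term of the contrast is bounded, uniformly in $\vartheta$, by a constant times

$$|\nu_n(\mathbf 1_I(x)(y-x))|+|\nu_n(\Delta\mathbf 1_I(x))|+\int_0^1|\nu_n(\mathbf 1_I(x)G_z)|\,\mathrm dz.$$

Each function here has $[\varphi]_2\le C\sqrt{\Delta|I|}$ and $[\varphi]_L\le C\sqrt{\Delta L}$. Each has $\|\bar\varphi\|_1\le C\Delta|I|$, after integration in $z$ for the last one. By Lemma 3 and Minkowski's inequality, the display has $\mathbb L^L$ norm at most $CL^3\sqrt{\Delta|I|/n}$. After normalization, the maximum over $\mathcal I$ costs a factor $n^{2/L}=e^2$.

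For the first term of the contrast, apply Lemma 3 to $\mathbf 1_I(x)$. For the third, expand $Z_k(\vartheta)^2/\Delta$ using (13). The resulting functions are bounded by $(|y-x|+\Delta)^2/\Delta$, and Lemma 3 gives $CL^3/\sqrt T$ for each. This proves (12), and hence $\mathbb E\gamma(\hat\theta)\le CL^3$.

*Step 2: inversion of the contrast.* Fix $\tilde\theta\in\Theta$. Put $B=1+\gamma(\tilde\theta)$ and $\epsilon_n=T^{-1/2}+(\Delta/n)^{2/5}$. We prove that

$$\|\Pi-\tilde\Pi\|_\infty+|v-\tilde v|+\|H-\tilde H\|_\infty+|D-\tilde D|\le CB\epsilon_n.\tag{15}$$

The bound on $\Pi-\tilde\Pi$ follows from the first term of $\gamma$.

Let $f=\tilde H-H$, which is periodic, and let $R=P_\Delta f-f$. Given $X_0$, the mean of $Z_0(\tilde\theta)$ is $R(X_0)+(v-\tilde v)\Delta$, and $\pi(R)=0$. The second term of $\gamma$, first with $I=[0,1)$ and then with any $I\in\mathcal I$, gives

$$|v-\tilde v|\le\frac B{\sqrt T},\qquad\Big|\int_IR\pi\Big|\le CB\sqrt{\frac{\Delta|I|}n},\qquad\sup_x\Big|\int_0^xR\pi\Big|\le\frac{CB\Delta}{\sqrt T}.\tag{16}$$

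In the last bound, $|R|\le C\Delta$ is used between grid points.

We have $|\mathcal LR|\le2\|\mathcal Lf\|_\infty\le C$, and $R'$ vanishes somewhere. Gronwall's lemma therefore gives $|R''|\le C$. Partition the circle into members of $\mathcal I$ with lengths comparable to $h=(\Delta/n)^{1/5}$. By (16), each contains a point where $|R|\le CB\sqrt{\Delta/(nh)}$. Linear interpolation between these points yields

$$\|R\|_\infty\le CB\sqrt{\Delta/(nh)}+Ch^2\le CB(\Delta/n)^{2/5}.$$

Now $f-\pi(f)=-R-\sum_{j\ge1}P_{j\Delta}R$. By (5) and (16), the series is bounded by $CB/\sqrt T$. Since $f(0)=0$, we get $\|f\|_\infty\le CB\epsilon_n$.

For $D$, put $w=aH'$. By (2), $w'=v(\pi-H')$. Stationarity gives

$$\mathbb EZ_0(\tilde\theta)^2=\Delta D+2\mathbb E\{Z_0(\theta)f(X_\Delta)\}-2\int_0^1fR\pi+(v-\tilde v)^2\Delta^2.$$

By Itô's isometry and an integration by parts,

$$\mathbb E\{Z_0(\theta)f(X_\Delta)\}=2\int_0^\Delta\!\!\int_0^1w\,(P_tf)'\,\mathrm dx\,\mathrm dt=-2\int_0^\Delta\!\!\int_0^1w'\,P_tf\,\mathrm dx\,\mathrm dt=O(\Delta\|f\|_\infty).$$

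Since $|f'|\le C$, (16) also gives $|\int_0^1fR\pi|\le CB\Delta/\sqrt T$. The third term of $\gamma$ now yields $|D-\tilde D|\le CB\epsilon_n$. This proves (15).

*Step 3: recovery of scale and speed.* We have $c\le w\le C$ and

$$w=w(0)+v(\Pi-H),\qquad D/2=w(0)+v\int_0^1(\Pi-H)\,\mathrm dH.$$

Set $\Gamma(y)=\int_0^y\mathrm dH/w$ and $N_x=\int_x^{x+1}e^{v\Gamma}\,\mathrm d\Pi$. Then $\Gamma'=1/a$, and (2) shows that

$$M_x(y)=\frac1{N_x}\int_x^ye^{v\Gamma}\,\m d\Pi,\qquad S_x(y)=\frac{N_x}2\int_x^ye^{-v\Gamma}\,\mathrm d\Gamma.$$

By periodicity it suffices to take $x\in[0,1]$. All integrands and integrators above are then uniformly bounded and Lipschitz. For such functions, integration by parts shows that $(f_1,f_2)\mapsto\int f_1\,\mathrm df_2$ is Lipschitz in the uniform norm. Thus (15) implies $\delta(\theta,\tilde\theta)\le CB\epsilon_n$. Take $\tilde\theta=\hat\theta$ and use Step 1. $\square$

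### 6.4. Proof of Theorem 2(ii)

For the first term, take $\sigma=1$ and $b\in\{0,T^{-1/2}\}$. The Kullback divergence between the two samples is $1/2$, and the path laws are at distance at least $T^{-1/2}$. The two-point bound gives $cT^{-1/2}$.

For the second term, we perturb the model while keeping its invariant density fixed, as in [9]. Let $m=\lceil(n/\Delta)^{1/5}\rceil$, $\varepsilon=1/m$ and $\eta=\alpha\varepsilon^2$, with $\alpha$ a small constant. Take a nonzero smooth $\psi$, supported in $(0,1)$, with $\int\psi=0$. For $\omega\in\{0,1\}^m$, extended periodically, set

$$S_\omega(y)=y+\eta\sum_{i\in\mathbb Z}\omega_i\psi(y/\varepsilon-i),\qquad\sigma_\omega^2=1/S_\omega',\qquad b_\omega=(\sigma_\omega^2)'/2.$$

For small $\alpha$, these models belong to $\Theta_1$. Each has $\pi=1$, and $S_\omega(X)$ is a martingale under model $\omega$.

*Divergences.* The transition density is $p^\omega(y,z)=k^\omega_\Delta(S_\omega(y),S_\omega(z))$, where $k^\omega$ is the kernel of $\rho=(S_\omega^{-1})'$. Both $S_\omega$ and its inverse are within $C\eta$ of the identity. Lemma 1(ii) and the Gaussian form of $k^0$ give

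$$\Big|\ln\frac{p^\omega}{p^0}(y,z)\Big|\le\frac{C\eta}{\sqrt\Delta}\Big(1+\frac{|y-z|}{\sqrt\Delta}\Big)^4.$$

For densities $p,q$, we have $\int p\ln(p/q)\le\int(p-q)\ln(p/q)\le\int(p+q)\ln^2(p/q)$. So the divergence of the sample under $\omega$ from the sample under $0$ is at most $Cn\eta^2/\Delta\le C\alpha^2m$.

*Separation.* Suppose that $\omega$ and $\omega'$ differ in at least $m/8$ coordinates. Then $f=S_\omega-S_{\omega'}$ satisfies

$$|f|\le C\eta,\qquad|f'|\le C\eta/\varepsilon,\qquad\sup_y\Big|\int_0^yf\Big|\le C\eta\varepsilon,\qquad\int_0^1f^2\ge c\eta^2.$$

Let $s=C_1\varepsilon^2$, where $C_1$ is a large constant, and consider

$$F(X)=\frac1\eta\int_{1/4}^{1/2}f(X_t)\,\{S_{\omega'}(X_{t+s})-S_{\omega'}(X_t)\}\,\mathrm dt.$$

Its mean under $\omega'$ is zero. Under $\omega$, the increment in braces has conditional mean $(f-P_sf)(X_t)$, and $\|P_sf\|_\infty\le C\eta/\sqrt{C_1}$ by (5). For $t\ge1/4$, the density of $X_t$ modulo one is bounded below, by (3). Hence the mean of $F$ under $\omega$ is at least $c\eta$.

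Now truncate the increment at $\pm\varepsilon L$. By Gaussian tails, this changes both means by at most $C\varepsilon e^{-cL^2}$, which is negligible compared with $\eta$ for large $n$. The truncated functional is $CL$-Lipschitz in $\mathbb L^1[0,1]$. The two path laws are therefore at $\mathcal W_\circ$-distance at least $c\eta/L$.

The Varshamov–Gilbert lemma provides $2^{m/8}$ vectors at mutual Hamming distance at least $m/8$. For small $\alpha$, Fano's inequality shows that every test among them has error probability at least $c$ (Tsybakov [20], Chapter 2). The risk is thus at least $c\eta/L$. $\square$

### 6.5. Proof of Theorem 3

For the lower bound, take the constant coefficients $\sigma^2\in\{1,1+n^{-1/2}\}$. The divergence between the samples is bounded, and the values of $\mathbb E|X_1-x|$ differ by at least $cn^{-1/2}$.

For the upper bound, let $n$ be large, $\rho=\sigma^{-2}$ and $\breve\rho=\breve\sigma^{-2}$. Without drift,

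$$\delta(\theta,\breve\theta)\le C\sup_{0\le x\le1}\Big|\int_0^x(\breve\rho-\rho)\Big|.\tag{17}$$

*Step 1: the contrast at the true parameter.* For $I\in\mathcal I$, let

$$\varphi(x,y)=\mathbf 1_I(x)-\frac1\Delta\int_I\lambda_z(x,y)\rho(z)\,\mathrm dz.$$

The second term is at most $C\Delta^{-1}(y-x)^2\int_0^1\mathbf 1_I(x+u(y-x))\,\mathrm du$. By (3) and Jensen's inequality, $[\varphi]_2\le C\sqrt{|I|}$ and $[\varphi]_L\le CL$. Itô's formula, applied to a function with second derivative $2\rho\mathbf 1_I$, gives

$$\bar\varphi=\mathbf 1_I-\frac1\Delta\int_0^\Delta P_t\mathbf 1_I\,\mathrm dt.$$

Set $\chi=\sum_{j\ge0}P_{j\Delta}\bar\varphi$. The semigroup is self-adjoint in $\mathbb L^2(\pi)$, and $0\le1-(1-e^{-u})/u\le1-e^{-u}$ for $u>0$. The spectral theorem gives $\pi(\chi^2)\le\pi(\mathbf 1_I)$. By (5), the term of index $j\ge1$ is bounded by $Cj^{-1}e^{-cj\Delta}$, so $\|\chi\|_\infty\le CL$.

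The function $\varphi(x,y)+\chi(y)-\chi(x)$ has conditional mean zero, and the added terms telescope. Applying Lemma 3 and taking the maximum over $I$, we get $\mathbb E\breve\gamma_n(\theta)\le CL^3$.

With $B=2\breve\gamma_n(\theta)+1$, the definition of $\breve\theta$ gives

$$\Big|\int_I\hat\ell\,(\breve\rho-\rho)\Big|\le B\sqrt{|I|/n},\qquad I\in\mathcal I.\tag{18}$$

*Step 2: regularity of $\hat\ell$.* By (14), $\mathbb E\hat\ell(z)=D\ge1/\Lambda$. Lemma 3, applied to the nonnegative function $\lambda_0/\Delta$, gives $[\hat\ell(0)-D]_L\le CL^3/\sqrt T$.

Let $0\le z<z'\le1$. By (14), $\hat\ell(z)-\hat\ell(z')$ is the sum of a telescoping term of size $O(|z-z'|/T)$ and the empirical mean of

$$-2\{G'(x-z)-G'(x-z')\}(y-x)/\Delta.$$

This function has conditional mean zero. The factor in braces is bounded by $|z-z'|+\mathbf 1_{[z,z']}(x\bmod1)$. Lemma 3 yields

$$[\hat\ell(z)-\hat\ell(z')]_L\le CL^3\sqrt{(|z-z'|+1/n)/T}.$$

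Put $\ell_n(z)=\hat\ell(\lfloor nz\rfloor/n)$. Since $T\ge L^8$, Markov's inequality and a union bound show that the following hold with probability at least $1-C/n$:

$$\ell_n\ge\frac1{2\Lambda},\qquad\|\hat\ell-\ell_n\|_1\le n^{-1/2},\qquad|\hat\ell(z)-\hat\ell(z')|\le|z-z'|^{1/2}\ \text{ for grid points }z,z'.$$

*Step 3: division by $\hat\ell$.* We work on this event. Group the $n$ cells into consecutive blocks of $2^j$ cells, the last possibly shorter. On each block, let $f_j$ be the value of $1/\hat\ell$ at its left end. Then $f_0=1/\ell_n$, and $f_j$ is constant once $2^j\ge n$.

For $2^j<n$, the difference $f_j-f_{j+1}$ is constant on each of at most $2n/2^j$ blocks, and it is bounded by $C\sqrt{2^j/n}$. By (18), for every grid point $x$,

$$\Big|\int_0^x(f_j-f_{j+1})\,\hat\ell\,(\breve\rho-\rho)\Big|\le CB/\sqrt n.$$

The final constant function $f_j$ satisfies the same bound, and there are $O(L)$ levels. Moreover, $\|f_0\hat\ell-1\|_1\le Cn^{-1/2}$. The right side of (17) is therefore at most $CBL/\sqrt n$. Take expectations, use that $\delta$ is bounded on the exceptional event, and apply Theorem 1. $\square$

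## 7. Proof of Lemma 1

The class $\mathcal R$ is invariant under Brownian scaling, so we take $t=1$. By the lower bound in (3), there is a constant $c_0\ge2$ such that each Gaussian majorant $g_{Cs}$ below is at most $Ck_{c_0s}$.

*Step 1: unimodality.* Fix $\lambda>0$. A narrow normalized indicator at $y$, minus $\lambda$, has signs $(-,+,-)$. Apply $P_1$ and let the width tend to zero. By total positivity, $k_1(\cdot,y)-\lambda$ cannot have strict signs $(+,-,+)$. Since $\lambda$ is arbitrary, $k_1(\cdot,y)$ is unimodal.

*Step 2: growth in time.* We show that

$$\partial_t\ln k_t(x,y)\big|_{t=1}\le Cr^2.\tag{19}$$

Write $h=k_1(\cdot,y)$ and $\dot h=\partial_tk_t(\cdot,y)|_{t=1}$. Suppose that $\dot h(x)>\lambda h(x)$ for some $\lambda>0$. We claim that $\dot h\ge\lambda h$ on one of the two half-lines with endpoint $x$.

Otherwise, for small $s$, the function $k_{1+s}(\cdot,y)-(1+\lambda s)h$ would have strict signs $(-,+,-)$. This function is the image under $P_1$ of $k_s(\cdot,y)$ minus a point mass at $y$. Replacing the point mass by a narrow indicator gives a function with signs $(+,-,+)$, which contradicts total positivity.

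On that half-line, $h''=2\rho\dot h\ge(2\lambda/\Lambda)h$, and $h$ vanishes at infinity. For the appropriate sign, the maximum principle and (3) give

$$ce^{-Cr^2}\le h(x\pm r)\le h(x)\,e^{-r\sqrt{2\lambda/\Lambda}}\le Ce^{-r\sqrt{2\lambda/\Lambda}}.$$

Thus $\lambda\le Cr^2$, which proves (19).

Set $N=\lceil r^2\rceil$ and $s=1/N$. Rescaling (19) and integrating in time, we obtain

$$k_{1+(c_0-1)s}(x,y)\le Ck_1(x,y).\tag{20}$$

By (4) and the Chapman–Kolmogorov equation, for $t'\ge s$ and all $z,z'$,

$$|\partial_zk_{t'}(z,z')|\le C\sqrt N\,k_{t'+(c_0-1)s}(z,z').\tag{21}$$

Inequalities (20) and (21) complete the proof of (i).

*Step 3: perturbation over one short step.* The Laplace transform of $k^u$ in time is the kernel of $(\lambda\rho_u-\frac12\partial^2)^{-1}$ on $\mathbb L^2(\mathrm dz)$. Fix $z_1,z_2$. The resolvent identity and an integration by parts give

$$k_s^{u'}(z_1,z_2)-k_s^u(z_1,z_2)=(u'-u)\,\partial_s\int_0^s\Phi(s',s-s')\,\mathrm ds',$$

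where

$$\Phi(s_1,s_2)=\int A(z)\,\partial_z\{k^u_{s_1}(z_1,z)k^{u'}_{s_2}(z,z_2)\}\,\mathrm dz.$$

There is no boundary term at time zero: since $A'$ is bounded, the time integral is $O(\sqrt s)$. Splitting that integral at $s/2$, we find that its derivative equals

$$\Phi(s/2,s/2)+\int_0^{s/2}\{\partial_2\Phi(s',s-s')+\partial_1\Phi(s-s',s')\}\,\mathrm ds'.$$

We have $|A(z)|\le\eta(1+|z_1-x|)(1+|z-z_1|)$. By (3) and (4), the first term and the integrand are bounded by $C\eta(1+|z_1-x|)g_{Cs}(z_1-z_2)$ times $s^{-1/2}$ and $s^{-1}(s')^{-1/2}$, respectively. So $k_s^u$ is Lipschitz in $u$, and for almost every $u$,

$$|\partial_uk^u_s(z_1,z_2)|\le C\eta\sqrt N\,(1+|z_1-x|)\,k^u_{c_0s}(z_1,z_2).\tag{22}$$

*Step 4: composition.* Write $k_1^u$ as the composition of $N$ kernels $k_s^u$ with respect to $\rho_u\,\mathrm dz$, and differentiate in $u$. When the derivative falls on a kernel, use (22). When it falls on a factor $\rho_u$, integrate $\partial_u\rho_u=A'$ by parts and use (21). This bounds $|\partial_uk_1^u(x,y)|$ by at most $3N$ terms of the form

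$$C\eta\sqrt N\int(1+|z-x|)\,k^u_{t_1}(x,z)\,k^u_{t_2}(z,y)\,\rho_u(z)\,\mathrm dz,$$

where $t_2\ge s$ and $t_1+t_2=1+(c_0-1)s$. For $t_1=0$, the first kernel is read as a point mass.

The region $|z-x|\le C_1r$ contributes at most $Crk_1^u(x,y)$ to the integral, by (20). The remaining region contributes at most $C\sqrt Ne^{-cC_1^2r^2}$, by (3), and this is at most $Ck_1^u(x,y)$ when $C_1$ is large. Hence

$$|\partial_u\ln k_1^u(x,y)|\le C\eta N^{3/2}r\le C\eta r^4,$$

which proves (ii). $\square$
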